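# On a Convex Invariance Penalty with Optimal Environment Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee for Invariant Risk Minimization (IRM) in linear models concerns representations of high rank, yet the IRM objective is non-convex and does not control rank. Khezeli et al. (2021) linked the failures of invariance penalties to an ill-conditioned Gram matrix. We show that charging for ill-conditioning in one particular way removes both obstacles. When the IRMv1 penalty is multiplied by the trace of the inverse Gram matrix, joint minimization over a linear representation and a classifier is equivalent to a convex program.

Let $r$ be the dimension spanned by the spurious correlations among $d$ features. Under random covariance shifts of fixed size, and for large $d\ge 2r$, this program returns the causal predictor exactly from $r+O(\sqrt r)$ environments. No method can do so from $r$ environments, and exact IRM needs at least $d$. If the spurious correlations are adversarial and $1\ll r\ll d$, then $(2+o(1))r$ environments suffice. No method succeeds with $2r$, and IRM fails with any number. We also prove nearly linear bounds for general bounded covariance shifts, and for variance interventions in structural equation models whose hidden confounders shift.

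## 1 Introduction

Empirical Risk Minimization (ERM) uses every correlation in the training data, including those that will not persist. Arjovsky et al. (2019) proposed IRM to discard such correlations by comparing environments. Their main guarantee concerns a general linear model. The invariant and spurious features are scrambled by an unknown matrix, and the laws of both may change across environments, as may the noise of the response. Given enough environments in general position, an invariant representation *of sufficiently high rank* yields the causal predictor.

This guarantee does not provide a method. As Rosenfeld et al. (2021) observe, nothing ties the rank of the representation to the objective. The objective is also non-convex, and its practical forms can prefer spurious predictors (Kamath et al., 2021).

Later methods obtain guarantees by narrowing the model. Feature matching and subspace recovery need few environments, but require the class-conditional law of the invariant features to be fixed (Chen et al., 2022; Wang et al., 2022). The causal Dantzig requires the covariance between the features and the residual to be fixed (Rothenhäusler et al., 2019). NegDRO relies on additive interventions and equal risks (Wang et al., 2024). Subset selection needs unscrambled variables and a combinatorial search (Fan et al., 2024; Zhang et al., 2026), which is NP-hard in the worst case (Gu et al., 2025).

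Khezeli et al. (2021) point in another direction. They find that the Gram matrix of the representation is ill-conditioned in the known counterexamples, and they suggest dividing the penalty by its smallest eigenvalue. This raises the question of whether some function of the Gram matrix makes IRM provably work in its original model.

### 1.1 Contributions

We show that the trace of the inverse is such a function. The resulting objective, IRMv1T, reduces to a strongly convex problem, and all stationary points of its smoothed form are global minima (Theorem 1). Under a margin condition, a nearly optimal objective value certifies closeness to the causal predictor (Theorem 2).

Our main result is that, for random covariance shifts, this convex program attains the information-theoretic number of environments, including the leading constant (Theorem 3 and Table 1). It needs no knowledge of $r$. Theorems 4 and 5 treat non-Gaussian shifts and variance interventions.

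| | Spurious correlations fixed in advance | Spurious correlations adversarial |
|---|---|---|
| Necessary for any method | more than $r$ | more than $2r$ |
| Sufficient for IRMv1T | $r+O(\sqrt r)$ | $(2+o(1))r$ |
| Necessary for IRM, IRMv1, IRMv2 | at least $d$ | no number suffices |

*Table 1: Environments needed for exact recovery. Corollary 2 and Propositions 2 and 3 give the precise conditions.*

Several tools are borrowed. The variational formula behind Lemma 1, and its smoothing, come from multi-task feature learning (Argyriou et al., 2007, 2008). Moon and Weidner (2018) minimize the nuclear norm of a residual matrix in panel regression. Null space conditions and Gaussian comparison are standard in low-rank recovery (Oymak and Hassibi, 2010; Recht et al., 2011), and we adapt the comparison to symmetric matrices. Lemma 3 follows Rudelson and Vershynin (2008) and Liu (2011). In domain generalization, Shi et al. (2023) penalize the nuclear norm of the features, whereas the matrix that arises here consists of risk gradients.

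### 1.2 Organization

Section 2 reviews IRM and its penalties. Section 3 introduces IRMv1T, and Section 4 states its guarantees. Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the Appendix.

## 2 Background: Invariant Prediction

We observe $(X^e,Y^e)\in\mathbb R^d\times\mathbb R$ in environments $e=1,\dots,m$. Only second moments will matter, so $X^e$ may be the output of any fixed feature map. Let
$$\Sigma_e=\mathbf E[X^eX^{e\top}]\succ0,\qquad b_e=\mathbf E[X^eY^e],\qquad R_e(\beta)=\mathbf E(\beta^\top X^e-Y^e)^2 .$$
A bar denotes the average over environments, and $[v_e]$ is the matrix with columns $v_1,\dots,v_m$. We write $\|\cdot\|$ for the Euclidean and operator norms. The Frobenius, nuclear and Schatten norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_p}$.

### 2.1 IRM and Its Relaxations

A linear representation $\Phi$ and a classifier $w$ define the predictor $\beta=\Phi^\top w$. The representation *elicits* $\beta$ as an invariant predictor if $w$ is optimal for $\Phi$ in every environment, that is, if $\Phi(\Sigma_e\beta-b_e)=0$ for all $e$. By Theorem 4 of Arjovsky et al. (2019), IRM over linear representations is the problem
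$$\min_\beta\ \bar R(\beta)\quad\text{subject to}\quad \beta^\top(\Sigma_e\beta-b_e)=0\ \text{ for all } e. \tag{IRM}$$

Let $\mathcal I_e=\Phi\Sigma_e\Phi^\top$ be the Gram matrix in environment $e$, and let $w_e^\star$ be the optimal classifier there. Up to a factor of four, the IRMv1 penalty is
$$\rho_e(\Phi,w)=\|\mathcal I_e(w-w_e^\star)\|^2=\|\Phi(\Sigma_e\beta-b_e)\|^2 .$$
Khezeli et al. (2021) propose two alternatives. IRMv2 uses $\|\mathcal I_e^{1/2}(w-w_e^\star)\|^2$, and IRMv1A uses $\rho_e/(\lambda_0+\lambda_{\min}(\mathcal I_e))$.

### 2.2 The Role of Rank

Collect the whitened risk gradients in the $d\times m$ matrix
$$G(\beta)=m^{-1/2}\,\bar\Sigma^{-1/2}\,[\Sigma_e\beta-b_e].$$
A representation of rank $k$ can elicit $\beta$ only if $\operatorname{rank}G(\beta)\le d-k$. The general position assumption of Arjovsky et al. (2019), stated for $m>d-k+d/k$, says that this inequality fails at every predictor other than the causal one. Using their theorem therefore means finding a low-rank point of the affine map $G$. Problem (IRM) accepts any predictor that a representation of rank one elicits.

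## 3 IRMv1T: A Trace-Weighted Penalty

We let $\Phi$ be square and invertible, with pooled Gram matrix $\mathcal I=\Phi\bar\Sigma\Phi^\top$. Such a representation can suppress a direction only by making $\mathcal I$ ill-conditioned. Weighting the penalty by a norm of $\mathcal I^{-1}$ puts a price on doing so, and the following lemma computes it.

**Lemma 1.** *Let $0<q\le\infty$ and $p=2q/(q+1)$. For every $\beta$,*
$$\inf_{\Phi^\top w=\beta}\ \|\mathcal I^{-1}\|_{S_q}\ \bar\rho(\Phi,w)=\|G(\beta)\|_{S_p}^2 .$$

The choice $q=\infty$ is IRMv1A with $\lambda_0=0$ and a pooled Gram matrix. It gives the Frobenius norm. For $q<1$ the Schatten functional is not convex, and for every $q>1$ exact recovery can fail with a single spurious direction (Proposition 3). This leaves $q=1$. For $\lambda>0$ and a smoothing parameter $\epsilon\ge0$, define
$$\mathcal L_\epsilon(\Phi,w)=\bar R(\Phi^\top w)+\lambda\,\operatorname{tr}(\mathcal I^{-1})\Big(\bar\rho(\Phi,w)+\epsilon^2\operatorname{tr}\mathcal I\Big). \tag{IRMv1T}$$

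**Theorem 1.** *Let $H(\beta)=G(\beta)G(\beta)^\top+\epsilon^2I$. Then*
$$F_\epsilon(\beta):=\inf_{\Phi^\top w=\beta}\mathcal L_\epsilon(\Phi,w)=\bar R(\beta)+\lambda\big(\operatorname{tr}H(\beta)^{1/2}\big)^2$$
*is strongly convex. In particular, $F_0(\beta)=\bar R(\beta)+\lambda\|G(\beta)\|_*^2$. If $\epsilon>0$, then $\mathcal L_\epsilon$ attains its minimum and every stationary point is a global minimizer.*

The nuclear norm is semidefinite representable, so $F_\epsilon$ can be minimized to any given accuracy in polynomial time.

> **Algorithm 1 (IRMv1T).** Input: the moments $\Sigma_e,b_e$ and the parameters $\lambda,\epsilon$.
> 1. Compute the minimizer $\hat\beta$ of $F_\epsilon$.
> 2. If $\epsilon>0$, set $\Phi=H(\hat\beta)^{-1/4}\bar\Sigma^{-1/2}$ and $w=\Phi^{-\top}\hat\beta$.
> 3. Output the predictor $\hat\beta$.

An invertible linear change of the features only multiplies $G$ by an orthogonal matrix. Scrambling therefore has no effect on the predictions.

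## 4 Theoretical Results

### 4.1 Problem Setup

We assume that
$$Y^e=\beta_\star^\top X^e+\xi^e,\qquad u_e=\mathbf E[X^e\xi^e].$$
We call $\beta_\star$ the causal predictor, the $u_e$ the *spurious correlations*, and $\dim\operatorname{span}\{u_e\}$ the *spurious rank*. An instance is *unconfounded* if $\beta_\star^\top u_e=0$ for all $e$. Our recovery results allow confounding, and our lower bounds use only unconfounded instances.

**Example 1.** In the model of Arjovsky et al. (2019), $\beta_\star^\top X^e$ is a linear function of $k$ linearly independent features of $X^e$, and $\xi^e$ is centered and independent of them. Such an instance is unconfounded and has spurious rank at most $d-k$.

**Example 2.** Consider an acyclic Structural Equation Model (SEM) with
$$X^e=BX^e+\theta Y^e+\Lambda V^e+N^e .$$
Here $V^e$ is a vector of hidden confounders, and $N^e$ is centered and independent of $(V^e,\xi^e)$. The joint law of $(V^e,\xi^e)$ may change arbitrarily with $e$. After multiplication by $I-B-\theta\beta_\star^\top$, the features become $N^e+\theta\xi^e+\Lambda V^e$. In these coordinates every $u_e$ lies in $S=\operatorname{span}(\theta,\Lambda)$. The spurious rank is thus at most $\dim V^e+1$, however many descendants $Y^e$ has.

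### 4.2 Recovery under a Margin Condition

Put $h=\bar\Sigma^{1/2}(\beta-\beta_\star)$, so that $\|h\|^2$ is the mean squared difference between the two predictors. Then $G(\beta)=A(h)-U$, where
$$A(h)=m^{-1/2}[\bar\Sigma^{-1/2}\Sigma_e\bar\Sigma^{-1/2}h],\qquad U=m^{-1/2}\bar\Sigma^{-1/2}[u_e].$$
Define the *margin* at a matrix $U_0$, and the *uniform margin*, by
$$\gamma(U_0)=\inf_{h\ne0}\frac{\|A(h)-U_0\|_*-\|U_0\|_*}{\|h\|},\qquad \gamma_r=\inf_{\operatorname{rank}U_0\le r}\gamma(U_0).$$
The uniform margin depends only on unlabeled data.

**Theorem 2.** *Suppose that $\lambda\gamma(U_0)\ge2$ for some $U_0$. If $\mathcal L_\epsilon(\Phi,w)\le\inf\mathcal L_\epsilon+\alpha$ and $\beta=\Phi^\top w$, then*
$$\|\bar\Sigma^{1/2}(\beta-\beta_\star)\|\le\max\Big\{\sqrt\alpha,\ \frac{4\|U-U_0\|_*+2d\epsilon}{\gamma(U_0)}\Big\}.$$
*The minimizer of $F_\epsilon$ satisfies this bound with $\alpha=0$. In particular, if $\lambda\gamma(U)\ge2$, then $\beta_\star$ is the unique minimizer of $F_0$.*

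A margin of one therefore lets the fixed coefficient $\lambda=2$ remove spurious correlations of any strength. The theorem also covers approximately low rank and sampling error.

**Corollary 1.** *Use coordinates in which $\bar\Sigma=I$, and let $n_0=\min(d,m)$. Suppose that $\gamma_r>0$, the spurious rank is at most $r$, and $\|\Sigma_e\|\le L$. Let the empirical moments satisfy*
$$\|\hat\Sigma_e-\Sigma_e\|\le\frac{\gamma_r}{10L\sqrt{n_0}},\qquad \|\hat u_e-u_e\|\le\eta .$$
*If $\lambda\ge4/\gamma_r$, the minimizer of the empirical $F_0$ satisfies $\|\hat\beta-\beta_\star\|\le9\eta\sqrt{n_0}/\gamma_r$.*

### 4.3 The Number of Environments

Arjovsky et al. (2019) justify general position by showing that it holds for generic covariances. We make this quantitative by drawing the deviations from the pooled covariance isotropically.

Let $W_1,\dots,W_m$ be independent symmetric matrices, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. Fix any $\bar\Sigma\succ0$ and $0<\tau\le1/4$, and set
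$$\Sigma_e=\bar\Sigma^{1/2}\Big(I+\frac{\tau}{\sqrt d}(W_e-\bar W)\Big)\bar\Sigma^{1/2}. \tag{1}$$
For $1\le r<\min(d,m)$, define
$$\psi(a,b)=\frac{ab}{\sqrt{a+b+1}},\qquad \Theta=\frac{\tau\,\psi(d-r,m-r)}{\sqrt{dm}},\qquad \Theta'=\tau\,\frac{\psi(d,m)-2r(\sqrt d+\sqrt m)}{\sqrt{dm}} .$$

**Theorem 3.** *Under (1), each of the following holds with probability at least $1-7me^{-d/4}$, on an event where all $\Sigma_e$ are positive definite.*

*(a) For any fixed spurious correlations of rank $r$, we have $\gamma(U)\ge\Theta-4$.*

*(b) $\gamma_r\ge\Theta'-4$.*

*(c) Let $\Theta\le1/4$, and fix spurious correlations of rank $r$ such that the row space of $[u_e]$ contains the all-ones vector. Then $\beta_\star$ does not minimize $F_0$ for any $\lambda$.*

Hence IRMv1T with $\lambda=2$ and $\epsilon=0$ returns $\beta_\star$ when $\Theta\ge5$. By (c), this condition is sharp up to the value of the constant. When $\Theta'\ge5$, recovery holds even if the spurious correlations are chosen after the covariances are drawn.

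**Corollary 2.** *There is an absolute constant $C$ such that $\Theta\ge5$ whenever*
$$d\ge\max\{2r,\ C/\tau^2\}\qquad\text{and}\qquad m\ge r+C\big(\sqrt r/\tau+1/\tau^2\big).$$
*Moreover, fix $\tau$ and $t>0$, and let $r\to\infty$. If $m\ge(1+t)r$ and $(d-r)/\sqrt d\to\infty$, then $\Theta\to\infty$. If $m=\lceil(2+t)r\rceil$ and $r=o(d)$, then $\Theta'\to\infty$.*

In Example 1, $(1+o(1))(d-k)$ environments thus suffice even when almost all features are spurious, provided that $k\gg\sqrt d$. This proviso is needed for IRMv1T, since $\Theta\le\tau(d-r)/\sqrt d$.

### 4.4 General Covariance Shifts

Neither Gaussianity nor isotropy is essential. The hypotheses of the next two theorems need only hold in some fixed linear coordinates, which the learner does not know. In both, $r\ge1$, $0<\delta<1$, and the constants $c,C>0$ depend only on $L$ and $\tau>0$.

**Theorem 4.** *Let $\Sigma_1,\dots,\Sigma_m$ be independent with $I\preceq\Sigma_e\preceq LI$, and put $\Delta_e=\Sigma_e-\mathbf E\Sigma_e$. Suppose that*
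$$\mathbf E\Delta_e^2\succeq\tau^2I,\qquad \mathbf E(z^\top\Delta_eh)^2\le\nu^2\quad\text{for all unit vectors } z,h .$$
*If $\nu^2\le c/r$ and $m\ge Cr\big(\log(2d)\log^3(2m)+\log(1/\delta)\big)$, then $\gamma_r\ge1$ with probability at least $1-\delta$.*

The means $\mathbf E\Sigma_e$ are arbitrary, so this is a smoothed analysis of worst-case environments. For example, let $d$ be even. Let each environment pair the coordinates at random and perturb the covariance of each pair by $\pm\tau$, with independent signs. Then $\Delta_e^2=\tau^2I$, and one can take $\nu^2=2\tau^2/(d-1)$.

Interventions that change only noise variances do not have a small $\nu$. They still suffice in Example 2 if the effects of the response and the confounders are spread over many covariates.

**Theorem 5.** *Let $S$ be a fixed subspace of dimension $r$ with $\|z\|_\infty\le\mu\|z\|$ for all $z\in S$, and fix $u_1,\dots,u_m\in S$. Suppose that*
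$$\Sigma_e=\operatorname{diag}(s_{1e},\dots,s_{de})+\Omega_e\preceq LI,$$
*where $\Omega_e\succeq0$ has range in $S$, and the $s_{je}\ge1$ are independent with variance at least $\tau^2$. If $\mu^2\le c/r$ and $m\ge Cr\log(2d/\delta)$, then $\gamma(U)\ge c$ with probability at least $1-\delta$.*

With boundedly many confounders, $O(\log d)$ environments then suffice. The graph and the scrambling are unknown, and the laws of the confounders and of the response noise may differ in every environment.

### 4.5 Eigenstructure of the Gram Matrix

Khezeli et al. (2021) conclude that an invariant representation with more dimensions than it needs has an ill-conditioned Gram matrix. For IRMv1T, the small eigenvalues count the spurious directions.

**Proposition 1.** *Let the spurious rank be $r<d$, and let $\lambda\gamma(U)\ge2$. For $\epsilon>0$, let $(\Phi_\epsilon,w_\epsilon)$ be a stationary point of $\mathcal L_\epsilon$, scaled so that $\|\mathcal I\|=1$. As $\epsilon\to0$, exactly $r$ eigenvalues of $\mathcal I$ are of order $\epsilon$, and the others stay bounded away from zero. Every limit point of $\Phi_\epsilon$ has kernel $\operatorname{span}\{u_e\}$.*

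In the unconfounded case, such a limit has the largest rank among representations that elicit $\beta_\star$.

## 5 Lower Bounds and Comparisons

The first result applies to any method, with unlimited data and computation.

**Proposition 2.** *Fix any $\Sigma_1,\dots,\Sigma_m\succ0$. Consider the centered Gaussian instances with these covariances and $\operatorname{Var}(Y^e\mid X^e)=1$.*

*(a) Let $m\le r<d$. Every Borel estimator based on the laws of the environments fails to return $\beta_\star$ at almost every point of the manifold*
$$\mathcal M=\{(\beta_\star,u_1,\dots,u_m):\ \beta_\star\ne0,\ \beta_\star^\top u_e=0\text{ for all }e\}.$$
*All of these instances have spurious rank at most $r$.*

*(b) Let $m\le2r$ and $x\in\mathbb R^d$. There are two unconfounded instances of spurious rank at most $r$ that have the same laws and whose causal predictors differ by $x$.*

The manifold $\mathcal M$ does not depend on the covariances, so (a) applies to spurious correlations drawn in advance. Both leading constants in Corollary 2 are therefore optimal.

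We next consider the existing objectives. For IRMv1 and IRMv2, the dimension of the representation is either one or optimized over, and the penalty coefficient is arbitrary.

**Proposition 3.** *(a) Under (1), fix an unconfounded instance with $\beta_\star\ne0$ and $\bar u\ne0$. If $m<d$, then almost surely $\beta_\star$ does not solve IRM, IRMv1 or IRMv2.*

*(b) Take any $m$, any covariances, any $\beta_\star$ and any nonzero $u\perp\beta_\star$. There are spurious correlations in $\operatorname{span}(u)$ for which ERM, IRM, IRMv1 and IRMv2 all return $\beta_\star+\bar\Sigma^{-1}u$.*

*(c) Take any covariances and let $u_1=\dots=u_m\ne0$. If the trace weight in $\mathcal L_0$ is replaced by $\|\mathcal I^{-1}\|_{S_q}$ with $q>1$, then $\beta_\star$ is not optimal for any $\lambda$.*

In (b) the error can be arbitrarily large, although the penalty is zero and the Gram matrix is a positive scalar. Good conditioning alone therefore does not repair IRM. IRMv1T is exact on all instances in (b) and (c) once $\lambda\gamma_1\ge2$.

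## 6 Conclusion

Weighting the IRMv1 penalty by the trace of the inverse Gram matrix turns the rank condition in the theory of IRM into a convex objective. Under random covariance shifts, this objective recovers the causal predictor from as few environments as any method, to first order.

The results concern squared loss and linear representations of fixed features. They rely on shifts in the covariance of the invariant features. They do not cover the Gaussian model of Rosenfeld et al. (2021), where that covariance is fixed and feature matching applies. We have not optimized the lower-order constants or run experiments. Extending the guarantees to learned nonlinear features remains open.

## A Mathematical Proofs

### A.1 Proof of Results in Section 3

Put $\Psi=\Phi\bar\Sigma^{1/2}$ and $M=\Psi^\top\Psi$. For fixed $\beta$, the matrix $\Psi$ ranges over all invertible matrices. The matrices $\mathcal I=\Psi\Psi^\top$ and $M$ have the same eigenvalues, and $\bar\rho=\|\Psi G\|_F^2=\operatorname{tr}(MGG^\top)$.

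*Proof of Lemma 1.* Since $1/p=1/(2q)+1/2$, Hölder's inequality for Schatten functionals gives
$$\|G\|_{S_p}^2\le\|\Psi^{-1}\|_{S_{2q}}^2\|\Psi G\|_F^2=\|\mathcal I^{-1}\|_{S_q}\,\bar\rho .$$
Conversely, let $H_t=GG^\top+tI$ with $t>0$, and take $M=H_t^{(p-2)/2}$. Then $\|M^{-1}\|_{S_q}=(\operatorname{tr}H_t^{p/2})^{1/q}$ and $\bar\rho\le\operatorname{tr}H_t^{p/2}$. The product is at most $(\operatorname{tr}H_t^{p/2})^{2/p}$, which tends to $\|G\|_{S_p}^2$ as $t\to0$. ∎

*Proof of Theorem 1.* We have $\mathcal L_\epsilon=\bar R(\beta)+\lambda\operatorname{tr}(M^{-1})\operatorname{tr}(MH)$. Apply the preceding argument with $q=1$ to the block matrix $(G\ \ \epsilon I)$, whose nuclear norm is $\operatorname{tr}H^{1/2}$. This gives the formula for $F_\epsilon$. A squared norm of an affine map is convex, and $\bar R$ is strongly convex.

Let $\epsilon>0$. Then $F_\epsilon$ is smooth, and the infimum over $M$ is attained at every positive multiple of $H^{-1/2}$. Hence $\mathcal L_\epsilon$ has a minimizer.

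The map $(\Phi,w)\mapsto(M,\beta)$ is a submersion, so a stationary point is also stationary in $(M,\beta)$. Stationarity in $M$ reads
$$\operatorname{tr}(M^{-1})\,H=\operatorname{tr}(MH)\,M^{-2},$$
which forces $M\propto H^{-1/2}$. With this $M$ held fixed, the nonnegative smooth function $\mathcal L_\epsilon(M,\cdot)-F_\epsilon$ vanishes at $\beta$. Thus $\nabla F_\epsilon(\beta)=\nabla_\beta\mathcal L_\epsilon=0$, and convexity of $F_\epsilon$ finishes the proof. ∎

### A.2 Proof of Results in Sections 4.2 and 4.5

Let $\iota=m^{-1/2}(1,\dots,1)^\top$. Then
$$A(h)\iota=h,\qquad \bar R(\beta)-\bar R(\beta_\star)=\|h\|^2-2h^\top U\iota. \tag{2}$$

*Proof of Theorem 2.* Write $\gamma=\gamma(U_0)$, $a=\operatorname{tr}H(\beta_\star)^{1/2}$, $b=\operatorname{tr}H(\beta)^{1/2}$ and $t=\|U-U_0\|_*$. We have $\|U\|_*\le a\le\|U\|_*+d\epsilon$. Therefore
$$b\ge\|A(h)-U_0\|_*-t\ge\|U_0\|_*+\gamma\|h\|-t\ge a+\gamma\|h\|-(2t+d\epsilon).$$
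Suppose that $\|h\|>(4t+2d\epsilon)/\gamma$. Then $b-a\ge\gamma\|h\|/2$, so
$$\lambda(b^2-a^2)\ge2\lambda a(b-a)\ge2a\|h\|\ge2h^\top U\iota .$$
By (2), $F_\epsilon(\beta)-F_\epsilon(\beta_\star)\ge\|h\|^2$. On the other hand, $F_\epsilon(\beta)\le\min F_\epsilon+\alpha\le F_\epsilon(\beta_\star)+\alpha$. Hence $\|h\|\le\sqrt\alpha$. ∎

*Proof of Corollary 1.* Put $t=\gamma_r/(10L\sqrt{n_0})$. Since $\gamma_r\le\gamma(0)\le L\sqrt{n_0}$, we have $t\le1/10$. Let $T$ be the inverse square root of the pooled empirical covariance. Then $\|T-I\|\le t$ and $\|T\|^2\le10/9$. As $L\ge1$, it follows that $\|T\hat\Sigma_eT-\Sigma_e\|\le5Lt$.

Consequently $\|\hat A(h)-A(h)\|_*\le5Lt\sqrt{n_0}\|h\|$, and the empirical uniform margin is at least $\gamma_r/2$. Apply Theorem 2 to the empirical laws with $U_0=TU$, for which $\|\hat U-U_0\|_*\le\|T\|\eta\sqrt{n_0}$. This gives
$$\|\hat\beta-\beta_\star\|\le8\|T\|^2\eta\sqrt{n_0}/\gamma_r\le9\eta\sqrt{n_0}/\gamma_r.\qquad∎$$

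*Proof of Proposition 1.* By Theorems 1 and 2, $G=-U+O(\epsilon)$ at the stationary point. So $r$ singular values of $G$ have positive limits, and the others, padded with zeros to length $d$, are $O(\epsilon)$. The matrix $M$ is proportional to $\epsilon H^{-1/2}$, whose eigenvalues are $\epsilon/\sqrt{\sigma_i(G)^2+\epsilon^2}$. This proves the claim about eigenvalues.

It also shows that $\|\Psi G\|_F^2=\operatorname{tr}(MGG^\top)=O(\epsilon)$. A limit point of $\Psi$ therefore has rank $d-r$ and satisfies $\Psi U=0$, which means that $\Phi u_e=0$ for all $e$. ∎

### A.3 Proof of Results in Section 4.3

We begin with two facts about the nuclear norm. Let the orthonormal columns of $J$ and $K$ be the left and right singular vectors of $U_0$ with nonzero singular values. Put $P=I-JJ^\top$ and $Q=I-KK^\top$. The subdifferential of the nuclear norm at $-U_0$ is (Watson, 1992)
$$\mathcal Z(U_0)=\{-JK^\top+PZQ:\ \|Z\|\le1\}.$$
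Its elements have operator norm at most one. The directional derivative at $-U_0$ is
$$f_{U_0}(B)=\max_{Z\in\mathcal Z(U_0)}\langle Z,B\rangle=\|PBQ\|_*-\langle JK^\top,B\rangle,$$
and convexity gives
$$\gamma(U_0)\ge\inf_{\|h\|=1}f_{U_0}(A(h)). \tag{3}$$
Second, Mirsky's inequality states that $\|B-U_0\|_*\ge\sum_i|\sigma_i(B)-\sigma_i(U_0)|$. Apply it to $tB$ and let $t\downarrow0$. If $\operatorname{rank}U_0\le r$, we obtain
$$f_{U_0}(B)\ge\|B\|_*-2\sum_{i\le r}\sigma_i(B). \tag{4}$$

Next, a matrix $W$ distributed as $W_e$ has $\mathbf E\lambda_{\max}(W)\le2\sqrt d$. Gaussian concentration then gives $\mathbf P(\|W\|>3\sqrt d)\le2e^{-d/4}$. Each of $W_e$, $W_e-\bar W$ and $\bar W$ is distributed as $W$ times a factor of at most one. Let $\mathcal G$ be the event that all of them have norm at most $3\sqrt d$. Then $\mathbf P(\mathcal G)\ge1-(4m+2)e^{-d/4}$, and on $\mathcal G$ we have $\Sigma_e\succeq\bar\Sigma/4$.

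Write $W(h)=[W_eh]$, and let $\Gamma$ be a $d\times m$ standard Gaussian matrix.

**Lemma 2.** *Let $f=\inf_{U_0\in\mathcal U}f_{U_0}$ for a nonempty deterministic set $\mathcal U$. On $\mathcal G$, outside an event of probability at most $e^{-d/2}$,*
$$\inf_{\|h\|=1}f(W(h))\ge\mathbf Ef(\Gamma)-8\sqrt{dm}.$$

*Proof.* We use the inequality of Gordon (1985). Let $\mathsf X_{ij}$ and $\mathsf Y_{ij}$ be centered Gaussian arrays. Suppose that
$$\mathbf E(\mathsf X_{ij}-\mathsf X_{i'j'})^2\le\mathbf E(\mathsf Y_{ij}-\mathsf Y_{i'j'})^2$$
for all indices, with equality when $i=i'$. Then $\mathbf E\min_i\max_j\mathsf X_{ij}\ge\mathbf E\min_i\max_j\mathsf Y_{ij}$. Finite nets extend this to the bounded families below.

The outer index is $(h,U_0)$ with $\|h\|=1$, and the inner index is $Z\in\mathcal Z(U_0)$. Put $\Pi_h=I-hh^\top$ and $\tilde Z=\Pi_hZ$. With an independent $g\sim\mathcal N(0,I_d)$, define
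$$\mathsf X=\langle\tilde Z,W(h)\rangle,\qquad \mathsf Y=\langle\tilde Z,\Gamma\rangle+\sqrt{m+2}\;g^\top h .$$
We have $\mathbf E(z^\top Wh)(z'^\top Wh')=(z^\top z')(h^\top h')+(z^\top h')(z'^\top h)$. Since $\tilde Z^\top h=0$ and $\tilde Z'^\top h'=0$, it follows that
$$\begin{aligned}\mathbf E(\mathsf X-\mathsf X')^2&=\|\tilde Z-\tilde Z'\|_F^2+\langle\tilde Z,\tilde Z'\rangle\|h-h'\|^2+2(h-h')^\top\tilde Z\tilde Z'^\top(h-h')\\&\le\|\tilde Z-\tilde Z'\|_F^2+(m+2)\|h-h'\|^2=\mathbf E(\mathsf Y-\mathsf Y')^2 .\end{aligned}$$
Equality holds when $h=h'$, so Gordon's inequality applies.

The function $f$ is 1-Lipschitz for the nuclear norm. Also $\|hh^\top\Gamma\|_*\le\|\Gamma\|$ and $\mathbf E\|\Gamma\|\le\sqrt d+\sqrt m$. Hence
$$\mathbf E\inf_hf(\Pi_hW(h))\ge\mathbf Ef(\Gamma)-(\sqrt d+\sqrt m)-\sqrt{(m+2)d}\ge\mathbf Ef(\Gamma)-4\sqrt{dm}.$$
Every $\mathsf X$ has variance at most $m$, so this infimum is a $\sqrt m$-Lipschitz function of standard Gaussian variables. It falls more than $\sqrt{dm}$ below its mean with probability at most $e^{-d/2}$. Finally, on $\mathcal G$,
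$$\|W(h)-\Pi_hW(h)\|_*=\Big(\sum_e(h^\top W_eh)^2\Big)^{1/2}\le3\sqrt{dm}.\qquad∎$$

*Proof of Theorem 3.* An $a\times b$ standard Gaussian matrix $\Gamma_{a,b}$ has $\mathbf E\sum\sigma_i^2=ab$ and $\mathbf E\sum\sigma_i^4=ab(a+b+1)$. Hölder's inequality gives $\mathbf E\sum\sigma_i^2\le(\mathbf E\sum\sigma_i)^{2/3}(\mathbf E\sum\sigma_i^4)^{1/3}$. Together with Cauchy–Schwarz, this yields
$$\psi(a,b)\le\mathbf E\|\Gamma_{a,b}\|_*\le\sqrt{ab\min(a,b)}\le\sqrt3\,\psi(a,b). \tag{5}$$
Under (1),
$$A(h)=\frac{\tau}{\sqrt{dm}}W(h)+\Big(h-\frac{\tau}{\sqrt d}\bar Wh\Big)\iota^\top .$$
On $\mathcal G$, the second term has nuclear norm at most 2 for unit $h$. Since $f$ is positively homogeneous and $8\tau\le2$, Lemma 2 gives
$$\inf_{\|h\|=1}f(A(h))\ge\frac{\tau}{\sqrt{dm}}\mathbf Ef(\Gamma)-4 .$$

For (a), take $\mathcal U=\{U\}$, which is deterministic because $\bar\Sigma$ is. By (5), $\mathbf Ef(\Gamma)=\mathbf E\|P\Gamma Q\|_*\ge\psi(d-r,m-r)$.

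For (b), let $\mathcal U$ consist of all matrices of rank at most $r$. By (4) and (5), $\mathbf Ef(\Gamma)\ge\psi(d,m)-2r(\sqrt d+\sqrt m)$. In both cases (3) gives the claim.

For (c), take $J,K,P,Q$ from $U$. By assumption $Q\iota=0$. Thus $v=JK^\top\iota$ is a unit vector, and $Z\iota=-v$ for all $Z\in\mathcal Z(U)$. Writing $A(v)=v\iota^\top+\tau(dm)^{-1/2}W(v)(I-\iota\iota^\top)$, we get
$$f_U(A(v))=-1+\frac{\tau}{\sqrt{dm}}f_U\big(W(v)(I-\iota\iota^\top)\big).$$
Since $Pv=0$, the vectors $PW_ev$ are independent $\mathcal N(0,P)$. By (5), the last term has mean at most $\sqrt3\,\Theta<1/2$. It is a maximum of centered Gaussian variables of variance at most $2\tau^2/d\le1/(8d)$. It is therefore less than 1 with probability at least $1-e^{-d}$.

On that event, $\|G\|_*$ decreases along $h=tv$ for small $t>0$. So does the risk, by (2), because $v^\top U\iota=\iota^\top(U^\top U)^{1/2}\iota>0$.

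In each part the total failure probability is at most $(4m+3)e^{-d/4}\le7me^{-d/4}$. ∎

*Proof of Corollary 2.* Put $k=d-r$ and $j=m-r$. Since $k+j+1\le3\max(k,j)$,
$$\Theta^2\ge\frac{\tau^2}{3}\cdot\frac kd\cdot\frac jm\cdot\min(k,j).$$
Suppose that $d\ge2r$. The right side is at least $\tau^2j^2/(12r)$ if $j\le r$, and at least $\tau^2\min(k,j)/12$ if $j>r$. Both are at least 25 for a suitable $C$.

If $j\ge tr$, then $j/m\ge t/(1+t)$ and
$$\frac kd\min(k,j)\ge\min\Big\{\frac{k^2}{d},\ \frac t2\min(k,r)\Big\}.$$
This tends to infinity under the stated conditions.

Finally, if $m=\lceil(2+t)r\rceil$ and $r=o(d)$, then $\psi(d,m)=(1-o(1))m\sqrt d$. Hence $\Theta'=\tau(t-o(1))r/\sqrt m\to\infty$. ∎

### A.4 Proof of Results in Section 4.4

We work in the coordinates of the hypotheses, which does not change the margins. Put $T=\bar\Sigma^{-1/2}$ and $\tilde A(x)=m^{-1/2}[\Sigma_ex]$. Then $L^{-1/2}I\preceq T\preceq I$ and $A(h)=T\tilde A(Th)$. The symbol $C_0$ denotes an absolute constant that may change from line to line.

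**Lemma 3.** *Let $\Delta_e$ be independent symmetric matrices with $\|\Delta_e\|\le L$ and $\mathbf E(z^\top\Delta_eh)^2\le\nu^2$ for unit $z,h$. With probability at least $1-\delta$,*
$$\mathsf V:=\sup_{\|z\|=\|h\|=1}\sum_e(z^\top\Delta_eh)^2\le C_0\big(m\nu^2+L^2\log(2d)\log^3(2m)+L^2\log(1/\delta)\big).$$

*Proof.* Condition on the $\Delta_e$, and let $\mathcal T\subset\mathbb R^m$ be the set of vectors $(z^\top\Delta_eh)_e$ with $z,h$ unit. We first cover $\mathcal T$ in $\ell_\infty$ by a mistake-bound argument (Zhang, 2002), using matrix multiplicative weights (Arora and Kale, 2007).

Let $D_e=\left(\begin{smallmatrix}0&\Delta_e\\ \Delta_e&0\end{smallmatrix}\right)$ and $v=(z,h)/\sqrt2$, so that $z^\top\Delta_eh=\langle D_e,vv^\top\rangle$. For symmetric $N$, put $\phi(N)=\log\operatorname{tr}\exp N$ and $\varrho_N=\exp(N)/\operatorname{tr}\exp N$. The Golden–Thompson inequality and Hoeffding's lemma give
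$$\phi(N+D)\le\phi(N)+\langle\varrho_N,D\rangle+\|D\|^2/2 .$$
Fix $0<t\le L$ and start from $N=0$. While some index $e$ and sign $s$ satisfy $s\langle D_e,vv^\top-\varrho_N\rangle>t$, add $stD_e/L^2$ to $N$.

The potential $\phi(N)-v^\top Nv$ is nonnegative, starts at $\log(2d)$, and drops by at least $t^2/(2L^2)$ in each step. So the process stops within $2L^2t^{-2}\log(2d)$ steps. The final vector $(\langle D_e,\varrho_N\rangle)_e$ is within $t$ of the target and is determined by the sequence of signed indices. The logarithm of the $\ell_\infty$ covering number of $\mathcal T$ at scale $t$ is therefore at most $2L^2t^{-2}\log(2d)\log(2m+1)$.

For $a,a'\in\mathcal T$, the vectors of squared entries are within Euclidean distance $2\sqrt{\mathsf V}\|a-a'\|_\infty$. Let $\varepsilon_e$ be independent signs, and put $\ell=L^2\log(2d)\log^3(2m)$. Dudley's entropy bound, truncated at $t=L/\sqrt m$, gives
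$$\mathbf E_\varepsilon\sup_{a\in\mathcal T}\sum_e\varepsilon_ea_e^2\le C_0\sqrt{\mathsf V}\Big(L+\int_{L/\sqrt m}^L\frac Lt\sqrt{\log(2d)\log(2m)}\,dt\Big)\le C_0\sqrt{\ell\,\mathsf V}.$$
By symmetrization and Jensen's inequality, $\mathbf E\mathsf V\le m\nu^2+C_0\sqrt{\ell\,\mathbf E\mathsf V}$. Hence $\mathbf E\mathsf V\le2m\nu^2+C_0\ell$.

Finally, $\mathsf V/L^2$ is a supremum of sums of independent $[0,1]$-valued variables, so it is self-bounding. Thus $\mathsf V\le2\mathbf E\mathsf V+C_0L^2\log(1/\delta)$ with probability at least $1-\delta$ (Boucheron et al., 2013, Theorem 6.12). ∎

*Proof of Theorem 4.* Let $B(x)=m^{-1/2}[\Delta_ex]$ and $\omega=\sqrt{\mathsf V/m}$. Then $\|B(x)\|\le\omega\|x\|$, and
$$\langle\tilde A(x),B(x)\rangle=x^\top\Big(\frac1m\sum_e\frac{\Sigma_e\Delta_e+\Delta_e\Sigma_e}{2}\Big)x .$$
The summands are independent, have norm at most $L^2$, and have mean $\mathbf E\Delta_e^2\succeq\tau^2I$. By the matrix Hoeffding inequality (Tropp, 2012), their average is at least $\tau^2I/2$, except with probability $d\exp(-m\tau^4/(C_0L^4))\le\delta/2$.

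Duality now gives $\|\tilde A(x)\|_*\ge\tau^2\|x\|/(2\omega)$. Hence $\|A(h)\|_*\ge\tau^2\|h\|/(2L\omega)$. Also $\|A(h)\|_F\le L\|h\|$. By (3) and (4),
$$\gamma_r\ge\frac{\tau^2}{2L\omega}-2L\sqrt r .$$
For small $c$ and large $C$, Lemma 3 gives $\omega\le\tau^2/(6L^2\sqrt r)$ with probability at least $1-\delta/2$. Then $\gamma_r\ge L\sqrt r\ge1$. ∎

*Proof of Theorem 5.* Let $n=\lceil C_1r\rceil$, where $C_1=C_1(L,\tau)$ is chosen at the end. Taking $c$ small ensures that $n\le\mu^{-2}\le d$. Define the norm
$$\|x\|_{(n)}=\max\{y^\top x:\ \|y\|_\infty\le1,\ \|y\|\le\sqrt n\}\ \ge\|x\| .$$
Put $D_e=\operatorname{diag}(s_{1e},\dots,s_{de})$, $x=Th$ and $B(x)=m^{-1/2}[D_ex]$.

Let $\Pi$ project onto $TS$, which contains the range of $U$. The projection $Q$ onto $\ker U=\ker[u_e]$ is deterministic, and $I-Q$ has rank at most $r$. Since $(I-\Pi)T\Omega_e=0$,
$$\begin{aligned}f_U(A(h))&\ge\|(I-\Pi)A(h)Q\|_*-\|\Pi A(h)\|_*\\&\ge\|TB(x)Q\|_*-\|\Pi TB(x)\|_*-\|\Pi T\tilde A(x)\|_* .\end{aligned}\tag{6}$$

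*The subtracted terms.* Let $v\in TS$ be a unit vector and put $z=Tv$. Then $\|z\|\le1$ and $\bar\Sigma z\in S$, so $\bar Dz=\bar\Sigma z-\bar\Omega z\in S$. It follows that $\|z\|_\infty\le\|\bar Dz\|_\infty\le\mu L$. Also $\Omega_ez\in S$. Therefore $D_ez$ and $\Sigma_ez$ have Euclidean norm at most $L$ and entries of size at most $2\mu L^2\le2L^2/\sqrt n$.

Maximizing over $v$ shows that $\|\Pi TD_ex\|$ and $\|\Pi T\Sigma_ex\|$ are at most $2L^2\|x\|_{(n)}/\sqrt n$. Since $\Pi$ has rank $r$, the two subtracted terms in (6) total at most $4L^2\sqrt{r/n}\,\|x\|_{(n)}$.

*The main term.* Let $s_j=(s_{je})_e\in\mathbb R^m$ and $\zeta_j=s_j-\mathbf Es_j$. For large $C$, with probability at least $1-\delta$, all $j$ and all sets $\mathcal J$ of size at most $n$ satisfy
$$s_j^\top\zeta_j\ge\tfrac34\tau^2m,\qquad \|(I-Q)\zeta_j\|\le\frac{\tau^2\sqrt m}{4L},\qquad \Big\|\sum_{j\in\mathcal J}\zeta_j\zeta_j^\top\Big\|\le C_0^2L^2m .$$
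The first bound is Hoeffding's inequality. The second is Hoeffding's inequality along an orthonormal basis of the range of $I-Q$. For the third, an $n\times m$ matrix with $n\le m$ and independent centered entries bounded by $L$ has norm at most $C_0L\sqrt m$, except with probability $2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5). We take a union bound over at most $d^n$ sets.

Since $\|s_j\|\le L\sqrt m$, the first two bounds give $s_j^\top Q\zeta_j\ge\tau^2m/2$. Let $y$ attain $\|x\|_{(n)}$, so that $y_jx_j\ge0$ for all $j$. Let $Z$ have rows $m^{-1/2}y_j\zeta_j^\top$.

The vector $(y_j^2)_j$ is a convex combination of indicators of sets of size at most $n$. The third bound thus gives $\|Z\|\le C_0L$. Moreover,
$$\langle Z,B(x)Q\rangle=\frac1m\sum_jy_jx_j\,s_j^\top Q\zeta_j\ge\frac{\tau^2}{2}\|x\|_{(n)} .$$
By duality, $\|TB(x)Q\|_*\ge2\kappa\|x\|_{(n)}$, where $\kappa=\tau^2/(4C_0L^{3/2})$.

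Choose $C_1$ so that $4L^2\sqrt{r/n}\le\kappa$. Then (6) gives $f_U(A(h))\ge\kappa\|x\|\ge\kappa L^{-1/2}\|h\|$ for every $h$, and (3) finishes the proof. ∎

### A.5 Proof of Results in Section 5

*Proof of Proposition 2.* Every choice of $(\beta_\star,u_1,\dots,u_m)$ defines a Gaussian instance of the stated form. Its laws depend only on the vectors $b_e=\Sigma_e\beta_\star+u_e$. In the unconfounded case it belongs to Example 1, because $\xi^e$ is independent of the projection of $X^e$ onto $\operatorname{span}\{u_e\}^\perp$, and this subspace contains $\beta_\star$.

(a) The manifold $\mathcal M$ has dimension $md+d-m$. Consider the map $\pi:\mathcal M\to\mathbb R^{md}$ that sends an instance to $(b_e)_e$. A direction $(\dot b_e)_e$ is in the range of its differential if some $\dot\beta$ solves
$$\dot\beta^\top(\Sigma_e\beta_\star-u_e)=\beta_\star^\top\dot b_e\quad\text{for all }e .$$
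Since $m\le d-1$, the projections of the vectors $\Sigma_e\beta_\star-u_e$ onto $\beta_\star^\perp$ are linearly independent almost everywhere on $\mathcal M$. At those points $\pi$ is a submersion. Locally it is then a coordinate projection with fibers of dimension $d-m\ge1$.

The estimator is correct on a Borel set that meets each fiber in at most one point. By Fubini's theorem, this set is null.

(b) The matrix $[\Sigma_ex]$ has rank at most $2r$. Its singular value decomposition splits it as $B_1+B_2$, where the two terms have rank at most $r$ and orthogonal ranges. Let $P_2$ project onto the range of $B_2$. Take
$$\beta_\star=-P_2x,\quad [u_e]=B_1,\qquad\qquad \beta_\star'=(I-P_2)x,\quad [u_e']=-B_2 .$$
Both instances are unconfounded, $\beta_\star'-\beta_\star=x$, and $\Sigma_e\beta_\star+u_e=\Sigma_e\beta_\star'+u_e'$ for all $e$. ∎

*Proof of Proposition 3.* If $\beta\ne0$ is feasible for (IRM), the scalar representation $\Phi=\beta^\top$ with $w=1$ has zero IRMv1 and IRMv2 penalties.

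(a) At $\beta_\star$, the gradient of the risk is $-2\bar u$, and the gradients of the constraints are $v_e=\Sigma_e\beta_\star-u_e$. The vector $\bar v=\bar\Sigma\beta_\star-\bar u$ is deterministic. It is linearly independent of $\bar u$, since $\beta_\star^\top\bar v>0=\beta_\star^\top\bar u$.

The vectors $(v_e-\bar v)_{e<m}$ have a joint density. As $m+1\le d$, the vectors $\bar u,v_1,\dots,v_m$ are almost surely linearly independent. By the Lagrange multiplier theorem, there are feasible points arbitrarily close to $\beta_\star$ with smaller risk. They have smaller values for all three objectives.

(b) Let $\beta_0=\beta_\star+\bar\Sigma^{-1}u$, so that $\beta_0^\top u>0$. Set
$$u_e=\frac{\beta_0^\top\Sigma_e\bar\Sigma^{-1}u}{\beta_0^\top u}\;u .$$
Then $\bar u=u$, so $\beta_0$ is the unique minimizer of $\bar R$. Also $\beta_0^\top(\Sigma_e\beta_0-b_e)=\beta_0^\top(\Sigma_e\bar\Sigma^{-1}u-u_e)=0$. Thus $\beta_0$ is feasible and is the unique optimal predictor for each objective.

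(c) Here $U=v\iota^\top$ for some $v\ne0$. By Lemma 1, the reduced objective is $\bar R+\lambda\|G\|_{S_p}^2$ with $1<p\le2$. The function $\|\cdot\|_{S_p}^2$ is differentiable at the rank-one matrix $-U$, with gradient $-2U$. By (2), the derivative of the objective at $\beta_\star$ in the direction $h=v$ is $-2(1+\lambda)\|v\|^2<0$. ∎
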